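# Trajectory Planning With Reused Samples: A Sharp Horizon-Dependent Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance-constrained planning when the covariance of a Gaussian obstacle face is estimated from $N_s$ samples and the same estimate is used at $m$ time steps. The planned states depend on the estimate, so their true standard deviation can systematically exceed the estimated one. We determine the worst case of this ratio over strongly convex costs. Let $n$ be the rank of the covariance, and let $\gamma=n/(N_s-1)$ be bounded away from one. For fixed $m$ and with confidence $1-\beta$, the ratio is at most an explicit number $\rho_m(\gamma)$ plus an error of order $\sqrt{\log(\kappa N_s/\beta)/N_s}$. Here $\kappa$ bounds the conditioning of the program and the size of its solution and multipliers. Quadratic costs approach $\rho_m(\gamma)$ as $n,N_s\to\infty$, already when the mean is known. The factor increases from $1/(1-\gamma)$ for one step to the uniform bound $1/(1-\sqrt\gamma)$, and for small $\gamma$ it equals $1+\cos(\pi/(m+1))\sqrt\gamma+O(\gamma)$.

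*Keywords:* trajectory planning; chance constraints; sample covariance; finite-sample guarantees.

## 1 Introduction

A planner that learns an obstacle from data will prefer positions at which the data happen to understate the risk. If one data set serves several time steps, the planner can also use what it finds at one step to choose the next. We ask how much extra margin this requires, as a function of the number of steps.

Lefkopoulos and Kamgarpour [1] plan among polyhedra with Gaussian faces and tighten each chance constraint to account for the estimated moments. Their variance correction is a dimension-free chi-squared interval. It is valid at a fixed state, but it is applied to the optimized one. Example 1 below shows that the resulting guarantee can fail.

The standard remedy is a confidence region valid at all states at once, as in distributionally robust optimization [2,3]. For Gaussian data, this multiplies the estimated standard deviation by about $1/(1-\sqrt\gamma)$, whatever the horizon. Other approaches change the planner: the scenario approach [4] imposes one constraint per sample, and [5,6] validate on held-out data.

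For a single decision vector under linear equality constraints, portfolio theory gives the smaller factor $1/(1-\gamma)$ [7]. Several vectors fitted to the same Gaussian data have been studied in regression. Tan, Romon and Bellec [8] relate the in-sample and out-of-sample Gram matrices of the multi-task elastic net, up to an absolute error. Asgari, Montanari and Saeed [9] use the Kac–Rice formula for separable penalties and well-conditioned Gram matrices. A min-max theorem for matrix variables appears in [10]. Our argument borrows the Gram matrix relation from [8] and the Kac–Rice strategy from [9]. However, we need relative accuracy for arbitrary convex costs, because our extremal examples have nearly singular weighted Gram matrices.

To our knowledge, the worst case over costs has not been determined for $m\ge2$. Our contributions are the following.

1. For strongly convex programs with bounded multipliers, we prove a finite-sample bound with leading term $\rho_m(\gamma)$ (Theorem 1). This term is strictly below the uniform factor for every $m$. It yields a safety guarantee for the mixed-integer planner of [1] (Corollary 1).
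2. We show that $\rho_m(\gamma)$ is asymptotically optimal (Theorem 2). The worst planner imitates $m$ steps of a Lanczos method for the smallest eigenvalue of the whitened sample covariance.
3. At any fixed $n$ and $N_s$, we show that $n+1$ steps already make the uniform bound necessary (Theorem 3).

Section 2 formulates the problem, Section 3 proves the upper bound, and Section 4 constructs the worst cases. Section 5 concludes.

### Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\Psi$ for the standard normal distribution function. On $\mathbb R^{n\times m}$, the operators $S\otimes I$ and $I\otimes D$ are $V\mapsto SV$ and $V\mapsto VD$. For an $m\times m$ matrix $D\succ0$, let
$$\psi(D)=\operatorname{tr}D-m-\log\det D .$$
In Section 3, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $m$ and on the number $\bar\gamma$ of Assumption 1. They may change from line to line.

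## 2 Problem Statement

Let $X=[\tilde x_1,\dots,\tilde x_N]$ be a trajectory, where $\tilde x_t=[x_t^\top,1]^\top$. An obstacle face has coefficients $d\sim\mathcal N(\mu,\Sigma)$, and a state is on its safe side when $d^\top\tilde x>0$. From $N_s$ i.i.d. samples we form the sample mean $\hat\mu$ and the unbiased sample covariance $\hat\Sigma$. Put
$$\sigma(\tilde x)=|\Sigma^{1/2}\tilde x|,\quad \hat\sigma(\tilde x)=|\hat\Sigma^{1/2}\tilde x|,\quad n=\operatorname{rank}\Sigma\ge1,\quad \nu=N_s-1,\quad \gamma=n/\nu .$$
If $\sigma(\tilde x)>0$, the violation probability is at most $\epsilon$ exactly when $\Psi^{-1}(1-\epsilon)\sigma(\tilde x)\le\mu^\top\tilde x$.

### 2.1 Second-order cone formulation

Suppose that the face is enforced at a set $\mathcal T$ of $m$ time steps. The planner solves
$$\min_X J(X)\quad\text{s.t.}\quad k\,\hat\sigma(\tilde x_t)+r|\tilde x_t|\le\bar\mu^\top\tilde x_t,\qquad t\in\mathcal T. \tag{1}$$
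Here $\bar\mu=\hat\mu$, or $\bar\mu=\mu$ if the mean is known. The numbers $k,r\ge0$ may depend on the data. The cost $J$ may take the value $+\infty$, and so it includes the linear dynamics and all other convex constraints. This is the program of [1] with its binary variables fixed.

**Assumption 1.** We have $\gamma\le\bar\gamma<1$. The pair $(J,\bar\mu)$ is independent of $\hat\Sigma$. For some $\kappa\ge1$, the cost $J$ is closed and $\kappa^{-1}$-strongly convex, and $\|\Sigma\|\le\kappa$.

A solution of (1) is *regular* if it has Lagrange multipliers $\lambda_t$ and
$$\max\{k,\ r,\ |\bar\mu|,\ \lambda_t,\ |\tilde x_t|,\ 1/\hat\sigma(\tilde x_t)\}\le\kappa,\qquad t\in\mathcal T.$$
Regularity can be checked from the solver's output, and $\kappa$ will enter the bounds only through its logarithm. A strongly convex cost in the inputs gives a strongly convex $J$, since $X$ is affine in the inputs.

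### 2.2 The horizon factor

Let $B_m(\gamma)$ be the $m\times m$ matrix with $1$ on the diagonal, $\sqrt\gamma$ on the superdiagonal and $0$ elsewhere. Define
$$\rho_m(\gamma)=\frac{\|B_m(\gamma)\|}{1-\gamma}. \tag{2}$$
This number increases in both $m$ and $\gamma$, and
$$\rho_1=\frac1{1-\gamma},\qquad \rho_2=\frac{\sqrt\gamma+\sqrt{4+\gamma}}{2(1-\gamma)},\qquad \lim_{m\to\infty}\rho_m=\frac1{1-\sqrt\gamma}.$$
The matrix $B_m^\top B_m$ is tridiagonal, with diagonal $(1,1+\gamma,\dots,1+\gamma)$ and off-diagonal entries $\sqrt\gamma$. Hence
$$\rho_m(\gamma)=1+\cos\Big(\frac{\pi}{m+1}\Big)\sqrt\gamma+O(\gamma)\qquad(\gamma\to0). \tag{3}$$

## 3 Horizon Robust Approach

Write $\Sigma=\Gamma^\top\Gamma$, where $\Gamma$ has $n$ rows. Then $\hat\Sigma=\Gamma^\top S\Gamma$ with $S=G^\top G$, where $G\in\mathbb R^{\nu\times n}$ has i.i.d. $\mathcal N(0,1/\nu)$ entries. We begin by showing that a dimension-free variance correction is not enough.

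**Example 1.** Take $N=1$, $x_1=u_0$ with cost $|u_0|^2$, and $\Sigma=I_n$. Let $n/\nu\to\gamma\in(0,1)$, let $z=\Psi^{-1}(1-\epsilon)>0$, and let $\mu=z(1-\gamma)^{1/4}e$, where $e$ is the last coordinate vector. Since $|\mu|<z$, no state satisfies the true chance constraint.

Consider $\tilde x=S^{-1}e/(e^\top S^{-1}e)$. The Marchenko–Pastur law gives $\hat\sigma(\tilde x)^2\to1-\gamma$ and $|\tilde x|^2\to1/(1-\gamma)$ in probability. The method of [1] uses $k=z\sqrt{1+r_2}$ and $r=r_1$. For fixed $\beta$, we have $r_2\to0$, while $r_1$ and $|\hat\mu-\mu|$ tend to limits that depend only on $\gamma$. The slack of $\tilde x$ in (1) is therefore at least
$$z\big((1-\gamma)^{1/4}-(1-\gamma)^{1/2}\big)-C_\gamma$$
with probability tending to one. For small $\epsilon$ this is positive, so the program is feasible and returns an unsafe state. The confidence $1-2\beta$ asserted in [1, Section 3.2] thus fails in this regime.

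### 3.1 Concentration at a minimizer

We use the following bound [11, Theorem II.13]. If $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix satisfy
$$\sqrt a-\sqrt b-s\le\sigma_{\min}\le\sigma_{\max}\le\sqrt a+\sqrt b+s\quad\text{with probability at least }1-2e^{-s^2/2}. \tag{4}$$

Fix $K\ge\nu$ such that $\delta_K:=\sqrt{\log K/\nu}\le c$. Taking $c$ small forces $\nu$ to be large. By (4), the event
$$\mathcal G=\{s_0I\preceq S\preceq9I\},\qquad s_0=(1-\sqrt{\bar\gamma})^2/4,$$
has probability at least $1-K^{-2}$. In Lemmas 1–3 we assume $n\ge2m$.

**Lemma 1.** *Let $H\succeq0$ be an operator on $\mathbb R^{n\times m}$, let $\sqrt{s_0}I\preceq D\preceq3I$, and let $W\in\mathbb R^{n\times m}$ have rank $m$. Then*
$$\mathbb E\big[\det(H+S\otimes I)\,1_{\mathcal G}\mid SW\big]\le C\det(H+I\otimes D)\,e^{\nu\psi(D)} .$$

*Proof.* We first remove the conditioning. Write $S=S_{(1)}+S_{(2)}$, where $S_{(1)}=SW(W^\top SW)^{-1}W^\top S$. The Schur complement $S_{(2)}$ is independent of $SW$ [12, Theorem 3.2.10]. Let $S''$ be an independent copy of $S$, and put $S'=S''_{(1)}+S_{(2)}$. Then $S'$ has the law of $S$ and is independent of $SW$.

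Suppose that $S$ and $S''$ both satisfy $\mathcal G$. Split $v=v_1+v_2$ along the range of $W$ and its orthogonal complement. Then
$$|S'^{1/2}v|\ge\max\{\sqrt{s_0}|v_2|,\ \sqrt{s_0}|v_1|-3|v_2|\}\ge c|v| .$$
Moreover, $S\preceq S'+S_{(1)}$, and $S_{(1)}\otimes I$ has rank $m^2$ and norm at most $9$. Hence $\det(H+S\otimes I)\le C\det(H+S'\otimes I)$. As $S''$ satisfies $\mathcal G$ with probability at least $1/2$, it suffices to bound $\mathbb E[\det(H+S\otimes I)1\{S\succeq cI\}]$.

Let $g_i^\top$ be the rows of $G$, let $S_i=\sum_{j\le i}g_jg_j^\top$, and let $i_0=\lceil(1+\bar\gamma)\nu/2\rceil$. The matrix $S^{-1/2}S_{i_0}S^{-1/2}$ is independent of $S$, because $GS^{-1/2}$ is. By (4), it exceeds $cI$ with probability at least $1/2$. At the cost of a factor $2$ and a smaller $c$, we may therefore replace the indicator by $1\{S_{i_0}\succeq cI\}$.

We now exchange the rows one at a time. Put
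$$\mathcal A_i=H+S_i\otimes I+(1-i/\nu)I\otimes D,\qquad \mathcal B_i=\mathcal A_{i-1}-\nu^{-1}I\otimes D .$$
Then $\mathcal A_i=\mathcal B_i+g_ig_i^\top\otimes I$. We have $\mathcal B_i\succeq cI$ for $i\le i_0$, and also for $i>i_0$ on $\{S_{i_0}\succeq cI\}$.

Condition on $g_1,\dots,g_{i-1}$, and denote the $n\times n$ blocks of $\mathcal B_i^{-1}$ by $R_{ab}$. Then $\det\mathcal A_i=\det\mathcal B_i\det(I+\Theta)$, where $\Theta_{ab}=g_i^\top R_{ab}g_i$. The mean of $\Theta$ is the bounded matrix $A=(\operatorname{tr}R_{ab}/\nu)_{ab}\succeq0$. The entries of $\Theta-A$ are centered Gaussian quadratic forms, with $L^p$ norms $O(\nu^{-1/2})$ for $p\le 2m$. Expanding the determinant, whose linear term has mean zero, gives
$$\mathbb E\det(I+\Theta)\le\det(I+A)+C/\nu\le\exp\big(\operatorname{tr}(AD)+\psi(D)+C/\nu\big).$$
The second inequality is $\log\det M\le\operatorname{tr}M-m$ for $M=D^{1/2}(I+A)D^{1/2}$.

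On the other hand, $\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives
$$\det\mathcal A_{i-1}\ge\det\mathcal B_i\,\exp\big(\operatorname{tr}(AD)-C/\nu\big).$$
Thus the conditional mean of $\det\mathcal A_i$ is at most $e^{\psi(D)+C/\nu}\det\mathcal A_{i-1}$. Iterate from $i=\nu$ to $i=1$, dropping the indicator once $i=i_0$ is reached. ∎

Next we compare a minimizer with the solution of a problem that does not involve $S$. Let $f:\mathbb R^{n\times m}\to\mathbb R$ be convex with Lipschitz gradient, and let $H(W)$ be its Hessian, which exists almost everywhere. Set $\ell=K^{-30m}$ and $\eta=\ell K^{-2}$. For an independent standard Gaussian matrix $Z$, let $W$ solve
$$\nabla f(W)+SW+\eta Z=0. \tag{5}$$

Call a pair $(L,D)$ of positive definite $m\times m$ matrices *admissible* if
$$\ell I\preceq L\preceq2KI\qquad\text{and}\qquad T:=LDL^{-1}\ \text{ satisfies }\ s_0I\preceq T^\top T\preceq9I .$$
The matrices $T$ and $D$ have the same eigenvalues, which lie in $[\sqrt{s_0},3]$. For a fixed admissible pair, define the following functions of $W$:
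$$U=WL^{-1},\qquad \Xi=-(\nabla f(W)+WD)(LD)^{-1}.$$
Let $\mathcal E_{L,D}$ be the event that $\mathcal G$ holds and
$$|Z|\le K,\qquad |U^\top U-I|\le1/\nu,\qquad |U^\top SU-T^\top T|\le1/\nu .$$
Since $LD=TL$, equation (5) gives $\Xi=SUT^{-1}-U+O(1/\nu)$ on this event. Consequently, for a suitable constant $C_0$, the solution $W$ then belongs to the deterministic set
$$\mathcal W=\big\{W:\ |U^\top U-I|\le1/\nu,\ \ |U^\top\Xi-(T^\top-I)|\le C_0/\nu,\ \ |\Xi|\le C_0\big\}.$$
The map $W\mapsto\Xi$ is a bi-Lipschitz bijection. Let $W^\circ$ be the preimage of a matrix with i.i.d. $\mathcal N(0,1/\nu)$ entries.

**Lemma 2.** *For every admissible pair, $\Pr(\mathcal E_{L,D})\le K^C\Pr(W^\circ\in\mathcal W)$.*

*Proof.* Let $\varphi_\eta$ denote the density of a matrix with i.i.d. $\mathcal N(0,\eta^2)$ entries, and let $\mathcal R=\{|U^\top SU-T^\top T|\le1/\nu\}$. For fixed $S$, change variables from $Z$ to $W$ in (5). Fubini's theorem gives
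$$\Pr(\mathcal E_{L,D})\le\int_{\mathcal W}\mathbb E\big[\varphi_\eta(\nabla f(W)+SW)\det(H(W)+S\otimes I)1_{\mathcal G}1_{\mathcal R}\big]\,dW .$$
By Lemma 1, the integrand is at most
$$C\det(H(W)+I\otimes D)\,e^{\nu\psi(D)}\;\mathbb E\big[\varphi_\eta(\nabla f(W)+SW)1_{\mathcal R}\big]. \tag{6}$$

Fix $W\in\mathcal W$, and let the columns of $P$ be an orthonormal basis of the orthogonal complement of its range. The factor of $\varphi_\eta$ along the range of $W$ is at most $\eta^{-m^2}$.

Given $Q=W^\top SW$, the rows of $P^\top SW$ are i.i.d. $\mathcal N(0,Q/\nu)$. The conditional mean of the remaining factor is therefore the density of a matrix with i.i.d. $\mathcal N(0,Q/\nu+\eta^2I)$ rows, evaluated at $-P^\top\nabla f(W)=P^\top\Xi\,LD$. On $\mathcal R$ we have
$$Q+\nu\eta^2I=(LD)^\top(I+O(1/\nu))(LD).$$
Since $|\Xi|\le C_0$, this density is at most
$$C(\nu/2\pi)^{(n-m)m/2}\det(LD)^{-(n-m)}e^{-\nu|P^\top\Xi|^2/2}. \tag{7}$$

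The matrix $\nu R=\nu U^\top SU$ is Wishart with scale $V=U^\top U$. Its likelihood ratio with respect to the scale $R_0=T^\top T$ is
$$(\det R_0/\det V)^{\nu/2}\exp\big(-\tfrac\nu2\operatorname{tr}R(V^{-1}-R_0^{-1})\big).$$
Evaluating this ratio on $\mathcal R$ gives
$$\Pr(\mathcal R)\le Ce^{-\nu\psi(T^\top T)/2}. \tag{8}$$

Because $T$ and $D$ are similar,
$$\tfrac12\psi(T^\top T)-\psi(D)=\tfrac12|T-I|^2 .$$
On $\mathcal W$ we also have $|T-I|^2+|P^\top\Xi|^2=|\Xi|^2+O(1/\nu)$. Combining (6)–(8), the integrand is at most
$$K^C(\nu/2\pi)^{nm/2}e^{-\nu|\Xi|^2/2}\det(H(W)+I\otimes D)\det(LD)^{-n}.$$
This is $K^C$ times the density of $W^\circ$. ∎

**Lemma 3.** *Let $0<\Delta\le1$. If $\|T-I\|>\sqrt\gamma+\Delta$ or $\lambda_{\min}(D)<1-\gamma-\Delta$, then*
$$\Pr(W^\circ\in\mathcal W)\le Ce^{-c\nu\Delta^2}.$$

*Proof.* On $\mathcal W$ we have $\|\Xi\|\ge\|T-I\|-C/\nu$, so the first case follows from (4).

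In the second case, let $Dv=\lambda v$ with $|v|=1$ and $\lambda<1-\gamma-\Delta$. Work in an orthonormal eigenbasis of $L$, ordered by increasing eigenvalue. Let $E$ be the upper triangular matrix with $E+E^\top=2vv^\top$. The ordering gives $|LEL^{-1}|\le|E|\le2$, however ill-conditioned $L$ is.

Regard $W$ as a function of $\Xi$, and put
$$h(\Xi)=WE(LD)^{-1}=U(LEL^{-1})T^{-1}.$$
On $\mathcal W$ we have $|h|\le C$ and
$$\operatorname{tr}(\Xi^\top h)=\operatorname{tr}\big((I-D^{-1})E\big)+O(1/\nu)=1-1/\lambda+O(1/\nu).$$

In the coordinates $Y=\Xi LD$, the map $\Xi\mapsto\Xi+sh(\Xi)$ becomes $Y\mapsto Y+sWE$. The derivative of $W$ with respect to $Y$ is $-\mathcal M$, where
$$\mathcal M=(H(W)+I\otimes D)^{-1}\preceq I\otimes D^{-1}.$$
Hence the map is a bi-Lipschitz bijection for $0<s\le c$. Since $\mathcal M$ is symmetric, only the symmetric part of $E$ contributes to the trace of the derivative. The log-Jacobian is therefore at least
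$$-s\operatorname{tr}\big(\mathcal M(I\otimes vv^\top)\big)-Cs^2\nu\ \ge\ -sn/\lambda-Cs^2\nu .$$

The image of $\{\Xi:W\in\mathcal W\}$ has Gaussian measure at most one. Changing variables gives
$$1\ge\Pr(W^\circ\in\mathcal W)\exp\Big(\nu s\,\frac{1-\gamma-\lambda}{\lambda}-C\nu s^2-C\Big).$$
The fraction exceeds $\Delta$. Taking $s=c\Delta$ completes the proof. ∎

The horizon enters through the next inequality. It belongs to the family of sharp bounds for finite contractions developed in [13–15], and we give a direct proof.

**Lemma 4.** *Let $0<q<1$. If $T\in\mathbb R^{m\times m}$ has real eigenvalues, all at least $1-q^2$, and $\|T-I\|\le q$, then $\|T^{-1}\|\le\rho_m(q^2)$.*

*Proof.* Put $A=((1-q^2)T^{-1}-I)/q$. The identity
$$|(1-q^2)u-Tu|^2-q^2|Tu|^2=(1-q^2)\big(|Tu-u|^2-q^2|u|^2\big)$$
shows that $\|A\|\le1$. The eigenvalues of $A$ are real and nonpositive. After an orthogonal change of basis, $A$ is upper triangular with diagonal entries $-a_j\in[-1,0]$. We must show that $\|I+qA\|\le\|B_m(q^2)\|$.

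Fix $x$, let $w=Ax$, and set $v_j=\min\{|w_j|,|w_j+a_jx_j|\}$. Since $0\le1-qa_j\le1$, we have $|x_j+qw_j|\le|x_j|+qv_j$. Applying $A$ to $(0,\dots,0,x_{j+1},\dots,x_m)^\top$ gives
$$\sum_{i\ge j}v_i^2\le\sum_{i>j}x_i^2 . \tag{9}$$
In particular, $v_m=0$.

Let $p>0$ be the Perron eigenvector of $B_m^\top B_m$, with eigenvalue $\Lambda=\|B_m\|^2$. Put $y_j=p_{j+1}/p_j$ for $j<m$, and $y_m=0$. The eigenvalue equations are
$$1+qy_1=\Lambda,\qquad 1+qy_j+q^2+q/y_{j-1}=\Lambda\quad(2\le j\le m).$$
They express $y_{j-1}$ as one fixed increasing function of $y_j$. As $y_{m-1}>y_m$, backward induction shows that $y_j$ decreases. The weights $\omega_j=q^2+q/y_j$, $j<m$, therefore increase. Summation by parts in (9) gives $\sum_{j<m}\omega_jv_j^2\le\sum_{j<m}\omega_jx_{j+1}^2$. Thus
$$\sum_j(|x_j|+qv_j)^2\le\sum_j(1+qy_j)x_j^2+\sum_{j<m}\omega_jv_j^2\le\Lambda|x|^2 .\qquad∎$$

**Lemma 5.** *Let $f:\mathbb R^{n\times m}\to(-\infty,\infty]$ be deterministic, proper, closed and convex. Let $W_f$ minimize $f(W)+\frac12\operatorname{tr}W^\top SW$. With probability at least $1-1/K$, either $|W_f|>K$ or*
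$$|W_fv|\le(\rho_m(\gamma)+C\delta_K)\,|S^{1/2}W_fv|+|v|/K\qquad\text{for all }v\in\mathbb R^m .$$

*Proof.* If $n<2m$, then (4) gives $\lambda_{\min}(S)\ge1-C\delta_K$ with the required probability, which suffices. Assume $n\ge2m$.

*Smoothing.* Let $f_\tau$ be the Moreau envelope of $f$ with parameter $\tau=K^{-4}$, and let $Z_1$ be another independent standard Gaussian matrix. Let $W$ solve (5) for the function $f_\tau(W)+\tau\operatorname{tr}Z_1^\top W$. Outside an event of probability $3K^{-2}$, the event $\mathcal G$ holds and $|Z|,|Z_1|\le K$. Assume this, and assume $|W_f|\le K$.

At the point $W_f-\tau SW_f$, the gradient of $f_\tau$ equals $-SW_f$. The residual of (5) at that point is thus $O(K^{-3})$. Strong convexity gives
$$|W-W_f|\le CK^{-3}. \tag{10}$$

*Rank.* Given $Z$ and an $S$ satisfying $\mathcal G$, the matrix $Z_1$ is a $K^9$-Lipschitz function of $W$. So $W$ has conditional density at most $K^{9nm}$. If $\sigma_{\min}(W)<\ell$, then some column of $W$ lies within $\sqrt m\,\ell$ of the span of the others. Such matrices with $|W|\le2K$ have total volume at most
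$$m(4K)^{nm}(2\sqrt m\,\ell)^{n/2}\le mK^{-12nm}.$$
Outside a further event of probability $K^{-2}$, we therefore have $\sigma_{\min}(W)\ge\ell$.

*Discretization.* The pair
$$L_*=(W^\top W)^{1/2},\qquad D_*=L_*^{-1}(L_*W^\top SWL_*)^{1/2}L_*^{-1}$$
is admissible and satisfies $D_*L_*^2D_*=W^\top SW$. Choose a deterministic set of at most $K^C$ admissible pairs that is $\ell^2/\nu$-dense among all admissible pairs, in the coordinates $(L^2,DL^2D)$. Then $\mathcal E_{L,D}$ holds for one of the chosen pairs.

Apply Lemmas 2 and 3 conditionally on $Z_1$, with $\Delta$ a large constant multiple of $\delta_K$. By a union bound, outside an event of probability $K^{-2}$, this pair satisfies
$$\|T-I\|\le\sqrt\gamma+\Delta,\qquad \lambda_{\min}(D)\ge1-\gamma-\Delta .$$

*Conclusion.* Lemma 4 applies to $T+\Delta I$ with $q=\sqrt\gamma+2\Delta$. Since $q\mapsto\rho_m(q^2)$ is Lipschitz on compact subsets of $[0,1)$, we obtain $\sigma_{\min}(T)\ge1/\rho_m(\gamma)-C\delta_K$. For $y=Lv$, the event $\mathcal E_{L,D}$ gives
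$$|Wv|^2\le(1+1/\nu)|y|^2,\qquad |S^{1/2}Wv|^2\ge(\sigma_{\min}(T)^2-1/\nu)|y|^2 .$$
Together with (10), this proves the inequality. The excluded events have total probability at most $5K^{-2}\le1/K$. ∎

### 3.2 Tightening the chance constraints

**Theorem 1.** *There are constants $c,C>0$, depending only on $m$ and $\bar\gamma$, with the following property. Suppose that Assumption 1 holds, that $\beta\in(0,1)$, and that*
$$\delta:=\sqrt{\log(\kappa\nu/\beta)/\nu}\le c .$$
*Then, with probability at least $1-\beta$, simultaneously for all $k,r\ge0$, every regular solution of (1) satisfies*
$$\sigma(\tilde x_t)\le\big(\rho_m(\gamma)+C\delta\big)\,\hat\sigma(\tilde x_t),\qquad t\in\mathcal T .$$

*Proof.* Condition on $(J,\bar\mu)$. We may assume that $J$ is proper and $|\bar\mu|\le\kappa$. For $\theta=(a,b,\omega)\in[0,\infty)^{3m}$, put
$$\Phi_\theta(X)=J(X)+\sum_{t\in\mathcal T}\Big(a_t|\tilde x_t|-b_t\bar\mu^\top\tilde x_t+\tfrac12\omega_t\hat\sigma(\tilde x_t)^2\Big).$$
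A regular solution $X$ minimizes the Lagrangian of (1). Comparing subgradients at $X$ shows that it also minimizes $\Phi_\theta$ for
$$a_t=r\lambda_t,\qquad b_t=\lambda_t,\qquad \omega_t=k\lambda_t/\hat\sigma(\tilde x_t).$$
All these parameters lie in $[0,\kappa^3]$.

Round them up to positive multiples of $h=(\kappa\nu)^{-6}$. Call the result $\theta'$, and let $X'$ minimize $\Phi_{\theta'}$. There are at most $(\kappa\nu)^{27m}$ possible values of $\theta'$. On $\mathcal G$, the added convex terms have a subgradient of norm at most $Ch\kappa^2$ at $X$. Strong convexity then gives $|X'-X|\le Ch\kappa^3$. Hence passing from $X$ to $X'$ changes $\sigma(\tilde x_t)$ and $\hat\sigma(\tilde x_t)$ by at most $C/(\kappa\nu)$.

For fixed $\theta'$, let $W$ be the matrix with columns $\sqrt{\omega'_t}\,\Gamma\tilde x'_t$, $t\in\mathcal T$. It minimizes $f(W)+\frac12\operatorname{tr}W^\top SW$, where $f(W)$ is the minimum of the terms of $\Phi_{\theta'}$ not involving $S$, over trajectories with this value of $W$. These terms are closed and strongly convex. So $f$ is proper, closed and convex, and it does not depend on $S$.

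Apply Lemma 5 to every $\theta'$, with $K=(\kappa\nu/\beta)^{30m}$. Its conclusions and $\mathcal G$ hold together with probability at least $1-\beta$. For the $\theta'$ obtained from a regular solution, we have $|W|\le C\kappa^3\le K$. Taking for $v$ the $t$-th coordinate vector divided by $\sqrt{\omega_t'}$ gives
$$\sigma(\tilde x_t)\le(\rho_m(\gamma)+C\delta)\hat\sigma(\tilde x_t)+C/(\kappa\nu).$$
The last term is absorbed because $\hat\sigma(\tilde x_t)\ge1/\kappa$. ∎

Now consider $N_o$ obstacles with $F_j$ faces each. As in [1], the planner selects one face per obstacle and time step, so there are $M=\prod_jF_j^N$ selections. Each face has its own independent set of $N_s$ samples, which is reused over time. Let $n$ bound the ranks of the covariances.

**Corollary 1.** *Suppose that the cost is deterministic and that Assumption 1 holds for every face. For each face, let $r$ be a function of its samples with $\Pr(|\hat\mu-\mu|>r)\le\beta$. Let $\epsilon\in(0,1/2)$, and set*
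$$k=\Psi^{-1}\Big(1-\frac{\epsilon}{NN_o}\Big)\big(\rho_N(\gamma)+C\delta'\big),\qquad \delta'=\sqrt{\frac{\log(\kappa\nu M/\beta)}{\nu}},$$
*where $\delta'\le c$ and the constants depend only on $N$ and $\bar\gamma$. Then, with probability at least $1-2\beta\sum_jF_j$, every trajectory that is a regular solution for some selection has collision probability at most $\epsilon$.*

*Proof.* Fix a selection and a face, and absorb the constraints of the other faces into $J$. Apply Theorem 1 with $\beta/M$ in place of $\beta$, and use the monotonicity of (2). Take a union bound over selections, faces and the bounds on the means. Every selected constraint then satisfies
$$\mu^\top\tilde x_t\ge\hat\mu^\top\tilde x_t-r|\tilde x_t|\ge k\hat\sigma(\tilde x_t)\ge\Psi^{-1}\big(1-\epsilon/(NN_o)\big)\sigma(\tilde x_t).$$
Boole's inequality over the $NN_o$ selected constraints finishes the proof. ∎

**Remark 1.** The Hotelling radius of [1] holds uniformly over states and can serve as $r$ when $\Sigma\succ0$. Only the variance correction has to change.

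**Remark 2.** Suppose that the samples are split into $m$ equal batches, with one covariance estimate per step. The mean may still use all the samples, since it is independent of these estimates. Theorem 1 then applies to each step separately, with $m=1$. For fixed $m$ and small $\gamma$, it gives the factor $1+O(\gamma+\delta)$. By Theorem 2 below, sharing the samples costs order $\sqrt\gamma$ as soon as $m\ge2$. So splitting has the smaller worst-case factor when $\log(\kappa\nu/\beta)\ll n\ll\nu$, although each constraint sees fewer samples.

## 4 Worst-Case Studies

Both studies use the fully actuated system $x_{t+1}=x_t+u_t$, with state $x_t=(w_t,s_t)\in\mathbb R^n\times\mathbb R$ and $N=m$. The safe side of the wall is $s+a^\top w>0$, where $a\sim\mathcal N(0,I_n)$. The mean is known, $r=0$, and $k>0$ is fixed. The constraints of (1) then read $k|S^{1/2}w_t|\le s_t$. We use costs of the form
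$$J=J_0(w_1,\dots,w_m)+\sum_t\frac{\omega_ts_t^2}{2k^2},\qquad\omega_t>0 .$$
All constraints are active at the solution, with multipliers $\omega_ts_t/k^2$. The $w_t$ minimize $J_0+\frac12\sum_t\omega_tw_t^\top Sw_t$, and
$$\sigma(\tilde x_m)/\hat\sigma(\tilde x_m)=|w_m|/|S^{1/2}w_m| .$$

### 4.1 Fixed horizon

**Theorem 2.** *Fix $m$ and $\zeta>0$, and let $n\to\infty$. There are quadratic costs satisfying Assumption 1 for which, with probability tending to one, the solution is regular and the following holds.*

*(a) If $\gamma\to\gamma_0\in(0,1)$, then $\sigma(\tilde x_m)/\hat\sigma(\tilde x_m)\ge\rho_m(\gamma_0)-\zeta$, with $\kappa$ independent of $n$.*

*(b) If $\gamma\to0$, then $\sigma(\tilde x_m)/\hat\sigma(\tilde x_m)\ge1+(\cos\frac\pi{m+1}-\zeta)\sqrt\gamma$, with $\kappa$ polynomial in $\nu$.*

*Proof.* Take a unit vector $e$, distinct numbers $b_1,\dots,b_m>0$, and a polynomial $p$ of degree less than $m$. Put $\phi(s)=p(s)/\prod_t(s+b_t)$, and expand in partial fractions:
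$$(s+b_m)\phi(s)=c_0+\sum_{t<m}\frac{c_t}{s+b_t}.$$
Choose $\omega_t=1$ for $t<m$, $\omega_m=\alpha$, and
$$J_0=\sum_{t<m}\Big(\frac{b_t}2|w_t|^2-e^\top w_t\Big)+\alpha\Big(\frac{b_m}2|w_m|^2-w_m^\top\Big(c_0e+\sum_{t<m}c_tw_t\Big)\Big).$$
If $0<\alpha\le1$ and $\alpha\sum_{t<m}c_t^2/b_t\le b_m/4$, this function is strongly convex with modulus at least $\alpha\min_tb_t/2$. The optimality conditions are
$$(S+b_tI)w_t=e+\alpha c_tw_m\quad(t<m),\qquad (S+b_mI)w_m=c_0e+\sum_{t<m}c_tw_t .$$
Hence $w_m=\phi_\alpha(S)e$, where
$$\phi_\alpha(s)=\phi(s)\Big(1-\alpha\sum_{t<m}\frac{c_t^2}{(s+b_t)(s+b_m)}\Big)^{-1}.$$

(a) By rotation invariance and the Marchenko–Pastur theorem [16], the spectral measure of $S$ at $e$ converges in probability to the Marchenko–Pastur law $\mathsf m$. Its density is
$$\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi\gamma_0s},\qquad s_\pm=(1\pm\sqrt{\gamma_0})^2 .$$
Also, $\mathcal G$ holds with probability tending to one.

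Substitute $y=(1-\gamma_0)^2/s$. A direct calculation gives $s^{-1}\mathsf m(ds)=(1-\gamma_0)^{-1}\mathsf m(dy)$. Let $\chi$ be any nonzero polynomial of degree less than $m$. Choosing first the $b_t$ and then $\alpha$ small, we can make $\phi_\alpha(s)$ uniformly close to $s^{-1}\chi(y)$ on $[s_0,9]$. The limit of $|w_m|^2/|S^{1/2}w_m|^2$ is then arbitrarily close to
$$\frac{\int s^{-2}\chi(y)^2\,\mathsf m(ds)}{\int s^{-1}\chi(y)^2\,\mathsf m(ds)}=\frac1{(1-\gamma_0)^2}\,\frac{\int y\,\chi(y)^2\,\mathsf m(dy)}{\int\chi(y)^2\,\mathsf m(dy)} .$$
The maximum of the last quotient over $\chi$ is the largest eigenvalue of the $m\times m$ Jacobi matrix of $\mathsf m$. That matrix has diagonal $(1,1+\gamma_0,\dots,1+\gamma_0)$ and off-diagonal entries $\sqrt{\gamma_0}$, so it equals $B_m^\top B_m$. The maximum of the whole expression is thus $\rho_m(\gamma_0)^2$.

For small $\alpha$, every $|w_t|$ stays between positive constants with probability tending to one. This gives regularity with a fixed $\kappa$.

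(b) By (4), the matrix $(S-I)/\sqrt\gamma$ has norm at most $3$ with probability tending to one. Its spectral measure at $e$ tends to the semicircle law on $[-2,2]$, by [17] and rotation invariance. Take
$$b_t=t,\qquad p(s)=\chi\big((s-1)/\sqrt\gamma\big),\qquad\alpha=\gamma^m .$$
Then $\alpha c_t^2=O(\gamma)$, and
$$\frac{|S^{1/2}w_m|^2}{|w_m|^2}=1+\sqrt\gamma\,\bigg(\frac{\int y\chi(y)^2\sqrt{4-y^2}\,dy}{\int\chi(y)^2\sqrt{4-y^2}\,dy}+o(1)\bigg)$$
in probability. The Jacobi matrix of the semicircle law has zero diagonal and unit off-diagonal entries. The minimum of the quotient is therefore $-2\cos(\pi/(m+1))$. Regularity holds with $\kappa=O(\gamma^{-m})$. ∎

Since the last constraint is active, the true violation probability at step $m$ is $1-\Psi(k\hat\sigma/\sigma)$. In case (a), every fixed $k<\Psi^{-1}(1-\epsilon)\rho_m(\gamma_0)$ thus violates the chance constraint for some quadratic cost, with probability tending to one. In case (b), the lower bound matches Theorem 1 and (3) to order $\sqrt\gamma$ whenever $n/\log\nu\to\infty$.

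### 4.2 Long horizon

No asymptotics are needed once the horizon exceeds the rank.

**Theorem 3.** *Fix $1\le n<\nu$ and $\zeta\in(0,1)$, and let $m=n+1$. There are $\kappa$ and a cost satisfying Assumption 1 such that, with probability at least $1-\zeta$, the solution is regular and*
$$\frac{\sigma(\tilde x_m)}{\hat\sigma(\tilde x_m)}\ge(1-\zeta)\,\lambda_{\min}(S)^{-1/2}=(1-\zeta)\sup_{\sigma(\tilde x)>0}\frac{\sigma(\tilde x)}{\hat\sigma(\tilde x)} .$$

*Proof.* A unit eigenvector for $\lambda_{\min}(S)$ can be chosen as a measurable function of $(I+S)^{-1}$. It can therefore be approximated in probability by $g((I+S)^{-1})$, where $g:\mathbb R^{n\times n}\to\mathbb R^n$ is smooth and compactly supported, with $|g|\le1$.

Let $V=[w_1,\dots,w_n]$. Choose $\omega_t=1$ for $t\le n$, $\omega_m=\alpha^2$, and
$$J_0=\tfrac12|V-I|^2+\tfrac\alpha2|w_m-g(V)|^2\quad\text{on }\{|w_m|\le2\},$$
with $J_0=+\infty$ elsewhere. The Hessian form of $J_0$ is at least
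$$(1-C_g\alpha)|dV|^2+\alpha|dw_m-g'(V)\,dV|^2,$$
where $C_g$ depends only on $g$. So $J_0$ is strongly convex for small $\alpha$.

The optimality conditions give $w_m=(I+\alpha S)^{-1}g(V)$ and $V=(I+S)^{-1}+O(\alpha)$. Hence $w_m\to g((I+S)^{-1})$ as $\alpha\to0$. Choose $g$ sufficiently accurate, then $\alpha$ small, and finally $\kappa$ large. ∎

## 5 Conclusion

For a fixed number of steps, we determined to leading order how much a strongly convex planner can exploit a shared covariance estimate. The answer $\rho_m(\gamma)$ interpolates between the single-decision factor and the uniform one. For $\gamma=1/4$, it is about $1.33$ for one step and $1.71$ for two, and it tends to $2$.

The constants in the error term are not explicit, so the improvement over the uniform bound concerns large ranks. When the horizon exceeds the rank, Theorem 3 shows that no improvement valid for all strongly convex costs exists. We have not optimized the margins for the mean and the covariance jointly, and we do not know whether the factor $\log\kappa$ can be removed.
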